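# Affine Hulls of Gaussian Landmarks and a Short Proof of the Unit-Circle Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\tilde k_Z$ be the Nyström approximant of $k(x,y)=1+x^\top y$ built from $m\le n$ independent standard Gaussian landmarks in $\mathbb R^n$, $n\ge2$. Ferudun proved a finite-sample lower bound on its diagonal error at a fixed unit vector, refuting a conjectured bound of Király. He also proved that if $n\to\infty$ and $m/n\to\alpha\in[0,1]$, then $\tilde k_Z\to\alpha k$ in probability, uniformly on a fixed unit circle. We give a shorter proof of both theorems. The approximant is an explicit function of the affine hull of the landmarks, and the direction of that hull is independent of the sample mean. The limit theorem then follows from rotational symmetry and the law of large numbers, with no matrix inversion identities or spherical fourth moments. For a fixed unit vector $u$ we also obtain $\mathbb E\tilde k_Z(u,u)\le 2m/n$, which sharpens the finite bound and extends it to all $m\le n$.

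## 1 The sampling question and the scope of the proof

Landmarks $Z=(z_1,\dots,z_m)$ in $\mathbb R^n$ define the cross-kernel, or Nyström, approximant

$$\tilde k_Z(x,y)=K(x,Z)K(Z,Z)^{-1}K(Z,y),\tag{1}$$

where $K$ denotes a matrix of values of the kernel $k$. Suppose that $k(x,y)=(1+x^\top y)^d$ and that the landmarks are independent $N(0,I_n)$ vectors. Király's conjecture [1, p. 2501], in the form quoted in [2], is that there are global constants $C,c>0$ with

$$\mathbb P\{|k(x,y)-\tilde k_Z(x,y)|\ge\varepsilon\}\le C\varepsilon^{-c\lambda}\qquad(m\ge\lambda Dd\log n,\ \lambda\ge1)\tag{2}$$

for fixed points $x,y$ on an algebraic manifold of dimension $D$.

Ferudun [2] disproved (2) using $d=1$ and the circle

$$\mathcal C_n=\{x\in\mathbb R^n:\ x_1^2+x_2^2=1,\ x_3=\dots=x_n=0\}.$$

His main results are a finite bound on the diagonal error [2, Theorem 3] and an aspect-ratio limit [2, Theorem 6]. Both are proved below at full strength, under the same numbers. Throughout, $d=1$ and $n\ge2$.

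The only earlier proof we know is that of [2]. It splits the projector onto the landmark features into an intercept entry, a cross block and a spatial block, and gives a separate argument for each. The intercept entry requires the Sherman–Morrison identity, a rotation of the rows and a Schur complement. The cross block is bounded through idempotence of the projector. The spatial block requires fourth moments on the sphere, a variance formula for quadratic forms and a trace inequality. Here one orthogonal decomposition gives the whole projector. A single chi-square variable, read off from the sample mean, then governs both the intercept and the spatial part.

The ingredients are known. The feature-span description of (1) is standard; see Király, Kreuzer and Theran [3]. The projector in Lemma 1 is the matrix of projection coordinates of an affine subspace in Lim, Wong and Ye [4, Definition 5.3]. The chi-square law for the distance from the origin to a Gaussian affine hull appears in Grote, Kabluchko and Thäle [5, Theorem 2.7(a)], who derive it from a formula of Ruben and Miles. We obtain it from the classical independence of a normal sample mean and the sample differences. Trading a random subspace for a random vector is a device from proofs of the Johnson–Lindenstrauss lemma [6]. From [2] we keep the outline of Section 3 (a mean computed by symmetry, then Markov's inequality), the polarization step in Section 4 and the example in Section 5. No result of these papers is assumed.

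## 2 Affine hull and sample mean

Let $z_1,\dots,z_m$ be affinely independent. Write their affine hull as $h+L$, where

$$L=\operatorname{span}\{z_j-z_1: 2\le j\le m\},\qquad h\perp L .$$

Let $\Pi$ be the orthogonal projector onto $L$, which has rank $m-1$. Normalize the vector $(1,h)$ by setting

$$p=\frac1{1+\|h\|^2},\qquad w=\sqrt p\,h,\qquad\text{so that}\qquad p+\|w\|^2=1 .$$

**Lemma 1.** *For affinely independent landmarks, $K(Z,Z)$ is invertible and, for all $x,y\in\mathbb R^n$,*

$$\tilde k_Z(x,y)=x^\top\Pi y+(\sqrt p+w^\top x)(\sqrt p+w^\top y).\tag{3}$$

*Proof.* The matrix $A$ with rows $(1,z_j^\top)$ has full row rank, and $K(Z,Z)=AA^\top$. Thus (1) is the bilinear form of $A^\top(AA^\top)^{-1}A$, the orthogonal projector onto the row space of $A$, evaluated at $(1,x)$ and $(1,y)$. The row space is the span of $\{1\}\times(h+L)$. It is therefore the orthogonal sum of $\{0\}\times L$ and the line through the unit vector $(\sqrt p,w)$. These two summands give the two terms of (3). $\square$

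From here to the end of Section 4, the landmarks are independent $N(0,I_n)$ vectors and $1\le m\le n$. They are affinely independent almost surely. Applying an orthogonal matrix $Q$ to all of them preserves their law and sends $(p,w,\Pi)$ to $(p,Qw,Q\Pi Q^\top)$. Hence

$$\text{the law of }(p,\ w^\top u,\ u^\top\Pi u)\text{ is the same for all deterministic unit vectors }u.\tag{4}$$

**Lemma 2.** *Put $g=(z_1+\dots+z_m)/\sqrt m$ and $X=\|(I-\Pi)g\|^2$. Then $\|g\|^2\sim\chi^2_n$ and $X\sim\chi^2_{n-m+1}$. For each deterministic unit vector $u$,*

$$p=\frac m{m+X},\qquad u^\top\Pi u\ \overset d=\ 1-\frac X{\|g\|^2}.\tag{5}$$

*Proof.* The vector $g$ is $N(0,I_n)$ and is uncorrelated with all the differences $z_j-z_1$. These vectors are jointly Gaussian, so $g$ is independent of $\Pi$. Since $I-\Pi$ has rank $n-m+1$, conditioning on $\Pi$ gives the law of $X$.

The sample mean $g/\sqrt m$ lies in $h+L$, so $h=(I-\Pi)g/\sqrt m$. Thus $\|h\|^2=X/m$, which is the first identity. Finally, $g/\|g\|$ is a unit vector independent of $\Pi$. Conditioning on it and using (4) gives $u^\top\Pi u\overset d=g^\top\Pi g/\|g\|^2=1-X/\|g\|^2$. $\square$

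## 3 A sharper finite bound and the counterexample

Write $R_Z(u)=k(u,u)-\tilde k_Z(u,u)$ for the diagonal error.

**Theorem 3.** *Let $1\le m\le n$ and fix a unit vector $u$. Then $\mathbb E\tilde k_Z(u,u)\le 2m/n$, and*

$$\mathbb P\{R_Z(u)\ge\varepsilon\}\ \ge\ 1-\frac1{2-\varepsilon}\cdot\frac{2m}n\qquad(0<\varepsilon<2).\tag{6}$$

*Along any sequence with $m=o(n)$, the error $R_Z(u)$ tends to $2$ in probability.*

*Proof.* By (3) and (4), the mean of $\tilde k_Z(u,u)$ does not depend on the unit vector $u$. Average (3) over the $2n$ choices $x=y=\pm e_i$. The terms linear in $w$ cancel, leaving

$$\mathbb E\tilde k_Z(u,u)=\mathbb E\Big[\frac{\operatorname{tr}\Pi+\|w\|^2}n+p\Big]=\frac{m+(n-1)\,\mathbb Ep}n.\tag{7}$$

Take $Y\sim\chi^2_m$ independent of $X$. Then $\mathbb EY=m$ and $X+Y\sim\chi^2_{n+1}$. Jensen's inequality in $Y$ gives

$$\mathbb Ep=\mathbb E\frac m{m+X}\le\mathbb E\frac m{Y+X}=\frac m{n-1}.$$

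The last equality holds because the chi-square densities satisfy $f_{n+1}(t)/t=f_{n-1}(t)/(n-1)$. So (7) is at most $2m/n$. The other two claims follow from Markov's inequality for the nonnegative variable $\tilde k_Z(u,u)=2-R_Z(u)$. $\square$

**Corollary 4.** *For any $C,c>0$, the bound (2) fails on some circle $\mathcal C_n$, with $D=d=1$, $x=y=e_1$ and $\varepsilon=3/2$.*

*Proof.* Fix $\lambda\ge1$ with $C(3/2)^{-c\lambda}<1/2$. Take $n$ so large that $m=\lceil\lambda\log n\rceil\le n/8$. By (6), the left side of (2) is at least $1-4m/n\ge1/2$. $\square$

*Remark 5.* Theorem 3 of [2] assumes $n>m+1$ and has the larger quantity $\frac mn+\frac m{n-m-1}$ in place of $\frac{2m}n$, so (6) implies it. Our bound on the mean is nearly exact. Jensen's inequality in $X$ gives $\mathbb Ep\ge m/(n+1)$, and then (7) gives $\mathbb E\tilde k_Z(u,u)\ge 2m/(n+1)$.

## 4 The aspect-ratio limit from the law of large numbers

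**Theorem 6.** *Let $1\le m=m_n\le n$, with $m/n\to\alpha\in[0,1]$ as $n\to\infty$. Then, in probability,*

$$\sup_{x,y\in\mathcal C_n}|\tilde k_Z(x,y)-\alpha k(x,y)|\longrightarrow0 .$$

*Proof.* All limits are in probability. The chi-square variables $X$ and $\|g\|^2$ have variance at most $2n$, so $X/n\to1-\alpha$ and $\|g\|^2/n\to1$. By (5),

$$p\to\alpha\qquad\text{and}\qquad u^\top\Pi u\to\alpha$$

for deterministic unit vectors $u$. Taking $u=e_1$, $e_2$ and $(e_1+e_2)/\sqrt2$ gives $\Pi_{ij}\to\alpha\delta_{ij}$ for $i,j\le2$. Also $w_1,w_2\to0$, since (4) gives $\mathbb Ew_i^2=\mathbb E\|w\|^2/n\le1/n$. Expanding (3) and using $p,\|w\|\le1$, we conclude that

$$\sup_{x,y\in\mathcal C_n}|\tilde k_Z(x,y)-\alpha k(x,y)|\le\sum_{i,j\le2}|\Pi_{ij}-\alpha\delta_{ij}|+|p-\alpha|+3(|w_1|+|w_2|)\to0.\qquad\square$$

## 5 The on-circle control and what is not addressed

Formula (3) also gives the comparison example of [2, Proposition 7].

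**Proposition 7.** *If the landmarks are $e_1,-e_1,e_2$, then $\tilde k_Z=k$ on $\mathcal C_n\times\mathcal C_n$. The restriction of $k$ to the circle has rank three.*

*Proof.* These points are affinely independent, and their affine hull is $\operatorname{span}\{e_1,e_2\}$. Hence $h=0$, $p=1$ and $w=0$. On the circle, (3) reads $\tilde k_Z(x,y)=x^\top y+1$. By (1) the rank is then at most three. It is at least three because the landmarks lie on the circle and $K(Z,Z)$ is invertible. $\square$

The method depends on $d=1$, where the span of the landmark features is determined by the affine hull. It also depends on Gaussian sampling, which makes the sample mean independent of the direction of that hull. As in [2], no claim is made about higher degrees, other sampling rules or the Gaussian kernel.
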